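# Sharp asymptotics for the Tweedie kernel estimator with cross-validated power and bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Ouimet and Feng introduced a Tweedie kernel estimator for semicontinuous data. They proved its asymptotic normality for a fixed power $p\in(1,2)$ and deterministic bandwidths, under a negative-moment condition at the origin. We extend this theorem to data-driven powers and bandwidths, and replace the moment condition by a logarithmic one that cannot be weakened. We also find the first-order expansion of the mean integrated squared error, which contains a term missing from their formula: for $p<3/2$, the atom at zero generically slows the optimal rate from $n^{-4/5}$ to $n^{-2/(4-p)}$. Finally, we show that joint least-squares cross-validation of the power and the bandwidth is asymptotically optimal for every bounded density, even when the estimator has infinite variance. For smooth densities, the selected power converges to an explicit limit, the rate $n^{-4/5}$ is restored, and the cross-validated estimator is asymptotically normal.

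## 1. Introduction

Costs, claim amounts and waiting times are often exactly zero for some units and continuously distributed for the others. The statistical study of such semicontinuous variables goes back at least to Aitchison [1]. For data without zeros, asymmetric kernels such as Chen's gamma kernel [5] give density estimators that respect the support. Lyu, Ouimet and Feng [11] brought this idea to semicontinuous data by using as kernel a Tweedie law with power $p\in(1,2)$, which has its own atom at zero [8]. They obtained pointwise bias and variance expansions and a central limit theorem, stated a formula for the mean integrated squared error (MISE), and proposed choosing the power and the bandwidth by least-squares cross-validation (LSCV).

Three questions remain. First, the limit theorem in [11] assumes a negative moment, which excludes every density with a positive limit at zero once $p\ge5/3$. Second, the MISE formula comes from integrating expansions that are not uniform near zero. Third, the theory treats deterministic parameters, and the analysis of their joint data-driven selection is listed as open in [11, Section 6].

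Existing results for other estimators do not settle these questions. LSCV is due to Rudemo [14] and Bowman [3]. Its asymptotic optimality was proved for convolution kernels by Hall [7] and Stone [15], and for delta-sequence estimators by Marron [12]. Lerasle, Magalhães and Reynaud-Bouret [10] give sharp oracle inequalities for finite families of bounded symmetric kernels. The Tweedie kernel is asymmetric, is unbounded for $p>3/2$, and can produce an infinite MISE at a bounded density. For asymmetric kernels, minimax properties are studied in [2, 13] and adaptive bandwidths for hazard rates in [4], but these works involve neither an atom nor the selection of a power.

This paper answers all three questions. We prove asymptotic normality with random parameters under a boundary condition that is necessary and sufficient when $p>3/2$ and the bandwidth has order $n^{-2/5}$. We correct the MISE formula of [11, Corollary 3.4] under the same hypotheses. We then prove the analogue of Stone's theorem, over all bandwidths and any compact range of powers, and identify the limit of the selected pair. Together these results give a central limit theorem for the fully data-driven estimator.

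Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Auxiliary estimates are in Appendix A, and the main proofs are in Appendix B.

## 2. Semicontinuous data and the cross-validated estimator

Let $X,X_1,\dots,X_n$ be i.i.d., with $\mathsf P(X=0)=p_0\in(0,1)$. Given $X>0$, let $X$ have density $f$ and distribution function $F$. The target is $g=(1-p_0)f$ on $(0,\infty)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$.

For $\theta=(p,h)\in(1,2)\times(0,\infty)$ and $x>0$, put
$$
q=2-p,\qquad \alpha=\frac{q}{p-1},\qquad \lambda_x=\frac{x^q}{hq},\qquad \beta_x=h(p-1)x^{p-1},\qquad b=h^{1/q}.
$$
The number $b$ is the width of the boundary layer. The kernel of [11] is given by $K_\theta(0;x)=e^{-\lambda_x}$ and
$$
K_\theta(t;x)=e^{-\lambda_x}\sum_{j\ge1}\frac{\lambda_x^j}{j!}\,\frac{t^{j\alpha-1}e^{-t/\beta_x}}{\Gamma(j\alpha)\beta_x^{j\alpha}},\qquad t>0. \tag{2.1}
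$$
These are the atom and the subdensity of a compound Poisson–gamma variable $Z_x$, whose cumulants give
$$
\mathsf EZ_x=x,\qquad \mathsf{Var}\,Z_x=hx^p,\qquad \mathsf E(Z_x-x)^4=3h^2x^{2p}+p(2p-1)h^3x^{3p-2}. \tag{2.2}
$$
The estimator and its mean are
$$
\widehat g_\theta(x)=\frac1n\sum_{i=1}^nK_\theta(X_i;x),\qquad g_\theta(x)=\mathsf E\,\widehat g_\theta(x).
$$
The atom is estimated by the proportion of zeros, which does not involve $\theta$. Set
$$
\mathrm{ISE}(\theta)=\|\widehat g_\theta-g\|^2,\qquad \mathrm{MISE}(\theta)=\mathsf E\,\mathrm{ISE}(\theta),\qquad B(\theta)=\|g_\theta-g\|^2 .
$$
The criterion of [11, Section 4.2], with its integral evaluated exactly, is
$$
\mathrm{LSCV}(\theta)=\|\widehat g_\theta\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_\theta(X_j;X_i)\mathbf 1(X_i>0).
$$
Throughout, $\mathcal P=[p_1,p_2]\subset(1,2)$. Given a candidate set $\Theta_n\subseteq\mathcal P\times(0,\infty)$, a *cross-validated pair* is a measurable $\widehat\theta=(\widehat p,\widehat h)\in\Theta_n$ with $\mathrm{LSCV}(\widehat\theta)\le\inf_{\Theta_n}\mathrm{LSCV}+1/n$. This includes profile minimization over a grid.

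Finally, define
$$
R_p=\int_0^\infty x^{2p}g''(x)^2\,\mathrm dx,\qquad S_p=\int_0^\infty x^{-p/2}g(x)\,\mathrm dx,\qquad J_m=\int_0^1t^{m(\alpha-1)}g(t)\,\mathrm dt,
$$
$$
\sigma_p^2(x)=\frac{g(x)}{2\sqrt\pi\,x^{p/2}},\qquad \gamma_p=(q/2)^{1/q}\,\Gamma(1+1/q).
$$
Then $\|K_\theta(0;\cdot)\|^2=\gamma_pb$. When $g$ has a finite limit at zero, we write $\Delta=p_0-g(0+)$.

## 3. Main results

Each result uses only some of the following assumptions.

**Assumption 1.** The function $g$ is twice differentiable at the fixed point $x>0$.

**Assumption 2.** The deterministic sequence $h_n$ satisfies $nh_n^{1/2}\to\infty$ and $nh_n^{5/2}\to\lambda\in[0,\infty)$.

**Assumption 3.** As $u\downarrow0$, $F(u)=o(|\log u|^{-5/2})$.

**Assumption 4.** The function $g$ is bounded.

The boundary condition of [11] is $J_{2+\delta}<\infty$ for some $\delta>0$. For $p>3/2$ it forces $F(u)=O(u^{(2+\delta)(1-\alpha)})$. Assumption 3 is much weaker and does not depend on $p$. It holds whenever $F(u)=O(u^\varepsilon)$ for some $\varepsilon>0$, so it covers all bounded densities and all integrable power singularities.

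We first record exactly when the moment expansions hold.

**Proposition 3.1.** *Fix $p$, suppose that Assumption 1 holds, and let $h\to0$.*

*(a) If $J_1<\infty$, then $g_\theta(x)-g(x)=\frac12hx^pg''(x)+o(h)$. Otherwise $g_\theta(x)=\infty$.*

*(b) If $J_2<\infty$, then $nh^{1/2}\,\mathsf{Var}\,\widehat g_\theta(x)\to\sigma_p^2(x)$. If also $nh^{1/2}\to\infty$, then $n^{1/2}h^{1/4}\{\widehat g_\theta(x)-g_\theta(x)\}\xrightarrow{d}\mathcal N(0,\sigma_p^2(x))$. If $J_2=\infty$, then $\mathsf E\,\widehat g_\theta(x)^2=\infty$.*

Asymptotic normality survives even when the mean is infinite, and the parameters may depend on the sample.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold. Let $\widehat\theta=(\widehat p,\widehat h)$ be any random pair with $\widehat p\to p\in(1,2)$ and $\widehat h/h_n\to1$ in probability.*

*(a) If Assumption 3 holds, or if $\mathsf P(\widehat p\le3/2)\to1$, then*
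$$
n^{1/2}\widehat h^{1/4}\{\widehat g_{\widehat\theta}(x)-g(x)\}\xrightarrow{d}\mathcal N\Big(\tfrac12x^pg''(x)\sqrt\lambda,\ \sigma_p^2(x)\Big). \tag{3.1}
$$

*(b) If $p>3/2$, $\lambda>0$ and Assumption 3 fails, then $\widehat g_{\widehat\theta}(x)$ is not even bounded in probability.*

These two results contain Theorems 3.1, 3.2 and 3.5 of [11]. We turn to the integrated risk.

**Theorem 3.3.** *Fix $p$, and suppose that $g\in C^2(0,\infty)$, $R_p<\infty$ and $S_p<\infty$. If $J_2=\infty$, then $\mathrm{MISE}(\theta)=\infty$ for all $n$ and $h$. If $J_2<\infty$, then as $h\to0$, uniformly in $n$,*
$$
\mathrm{MISE}(\theta)=\Big[\frac{R_p}{4}h^2+\gamma_p\{p_0-g(b)\}^2h^{1/(2-p)}+\frac{S_p}{2\sqrt\pi\,nh^{1/2}}\Big]\{1+o(1)\}. \tag{3.2}
$$
*For $p>3/2$ the middle term is $o(h^2)$. For $p<3/2$ the limit $g(0+)$ exists and is finite.*

The middle term is absent from [11, Corollary 3.4]. It arises because the zeros pull the estimator toward the probability $p_0$ in the boundary layer, whereas the target there is the density value $g(0+)$.

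**Corollary 3.4.** *Under the hypotheses of Theorem 3.3 with $J_2<\infty$, the following hold, where optimality is among sequences $h\to0$.*

*(a) If $p>3/2$ or $\Delta=0$, the optimal MISE is asymptotic to $\frac54\{R_pS_p^4/(16\pi^2)\}^{1/5}n^{-4/5}$, as stated in [11].*

*(b) If $p=3/2$ and $\Delta$ exists, the same formula holds with $R_p+\Delta^2/2$ in place of $R_p$.*

*(c) If $p<3/2$ and $\Delta\ne0$, the optimal bandwidth is asymptotic to*
$$
h_{\mathrm{opt}}=\Big(\frac{qS_p}{4\sqrt\pi\,\gamma_p\Delta^2n}\Big)^{2q/(2+q)},
$$
*and the optimal MISE is asymptotic to $(1+2/q)\gamma_p\Delta^2h_{\mathrm{opt}}^{1/q}\asymp n^{-2/(4-p)}$.*

Thus small powers lose the usual rate, and large powers can have infinite risk. Cross-validation works across both regimes, with no smoothness or tail condition.

**Theorem 3.5.** *Suppose that Assumption 4 holds, and let $\zeta_n=\|g\|^2-\frac2n\sum_{i:X_i>0}g(X_i)$. Then*
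$$
\sup_{\theta\in\mathcal P\times(0,\infty)}\frac{|\mathrm{LSCV}(\theta)-\zeta_n-\mathrm{ISE}(\theta)|}{\mathrm{ISE}(\theta)}\xrightarrow{\mathsf P}0. \tag{3.3}
$$
*Moreover, for any candidate sets $\Theta_n$, every cross-validated pair satisfies*
$$
\mathrm{ISE}(\widehat\theta)\Big/\inf_{\theta\in\Theta_n}\mathrm{ISE}(\theta)\xrightarrow{\mathsf P}1. \tag{3.4}
$$

The last result identifies what is selected. Call deterministic sets $\Theta_n$ *asymptotically dense* if, for a dense set of $(p,\kappa)\in\mathcal P\times(0,\infty)$, there are $h_n\sim\kappa n^{-2/5}$ with $(p,h_n)\in\Theta_n$ for all large $n$. The full set $\mathcal P\times(0,\infty)$ qualifies, as do suitably refined grids.

**Theorem 3.6.** *Suppose that Assumption 4 holds, that $g\in C^2(0,\infty)$, and that $g(0+)$ exists. Let $\widehat\theta$ be a cross-validated pair.*

*(a) Let $p_2>3/2$ and let $\Theta_n$ be asymptotically dense. Put $\mathcal P^\star=\mathcal P\cap[3/2,2)$ if $\Delta\ne0$, and $\mathcal P^\star=\mathcal P$ if $\Delta=0$. Assume that $R_p<\infty$ on $\mathcal P^\star$. Then $R_pS_p^4$ has a unique minimizer $p^\star$ on $\mathcal P^\star$. With $\lambda^\star=S_{p^\star}/(2\sqrt\pi R_{p^\star})$,*
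$$
\widehat p\xrightarrow{\mathsf P}p^\star,\qquad n\widehat h^{5/2}\xrightarrow{\mathsf P}\lambda^\star,\qquad n^{4/5}\,\mathrm{ISE}(\widehat\theta)\xrightarrow{\mathsf P}\frac54\Big(\frac{R_{p^\star}S_{p^\star}^4}{16\pi^2}\Big)^{1/5},
$$
*and (3.1) holds at every $x>0$ with $(p,\lambda)=(p^\star,\lambda^\star)$. If $\Delta\ne0$, then also $(\widehat p-3/2)\log n\to+\infty$ in probability.*

*(b) Let $\Theta_n=\{p\}\times(0,\infty)$, where $p<3/2$, $R_p<\infty$ and $\Delta\ne0$. Then $\widehat h/h_{\mathrm{opt}}\to1$ in probability, and (3.1) holds at every $x>0$ with $\lambda=0$.*

## 4. Examples

Take $f(x)=e^{-x}$ and $p_0\ne1/2$, so that $\Delta=2p_0-1\ne0$. For $p=3/2$, the Laplace transform of $Z_x$ gives
$$
g_\theta(x)=\Delta\,e^{-2\sqrt x/h}+(1-p_0)\exp\Big\{-\frac{x}{1+h\sqrt x/2}\Big\}.
$$
The first term has squared norm $\Delta^2h^2/8$, in agreement with (3.2). Here $J_2<\infty$ exactly when $p<5/3$. Hence the two-term MISE formula holds for this density if and only if $3/2<p<5/3$.

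For the same density, $R_pS_p^4$ is proportional to $4^{-p}\Gamma(2p+1)\Gamma(1-p/2)^4$, which increases on $(1,2)$. The two-term formula would therefore favor the smallest power. By Theorem 3.6, if $p_1<3/2<p_2$, the selected power instead converges to $3/2$ from above.

All four simulation designs of [11] have $g(0+)=0$, so $\Delta=p_0\ne0$ in each of them.

## 5. Concluding remarks

The origin affects the Tweedie estimator in two ways. Exact zeros create a boundary bias, which generically dominates the integrated bias when $p<3/2$. Very small positive observations can destroy moments when $p>3/2$, but under Assumption 3 they leave the pointwise limit law unchanged. Joint cross-validation handles both effects without modification.

Our cross-validation results require a bounded density and powers bounded away from 1 and 2. We have not determined the rate of convergence of $\widehat p$, or the effect of approximating the integral in LSCV numerically.

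## Appendix A. Auxiliary results

Constants $c,C>0$ may change from line to line. They may depend on $\mathcal P$, on the law of $X$ and on quantities declared fixed, but not on $n$ or $\theta$. We write $\nabla$ for the gradient in $(p,\log h)$. For $t>0$, put
$$
\nu=\frac{t^q}{h}=\Big(\frac tb\Big)^q,\qquad D_p(y)=\int_1^y(s-1)s^{-p}\,\mathrm ds .
$$
Bounding $s^{-p}$ from below gives
$$
D_p(y)\ge\frac{(y-1)^2}{8}\ \ (y\le2),\qquad D_p(y)\ge\frac{y^q}{8}\ \ (y\ge2),\qquad |\log y|\le C\{1+D_p(y)\}. \tag{A.1}
$$
Rearranging (2.1) gives the dispersion-model form [8]
$$
K_\theta(t;x)=t^{-1}\Phi_p(\nu)e^{-\nu D_p(x/t)},\qquad \Phi_p(\nu)=e^{-\mu-\mu/\alpha}\sum_{j\ge1}\frac{(\mu^{1+\alpha}/\alpha)^j}{j!\,\Gamma(j\alpha)},\qquad \mu=\frac{\nu}{p-1}. \tag{A.2}
$$
Define the envelope $K^*_\theta(t;x)=t^{-1}\Phi_p(\nu)e^{-\nu D_p(x/t)/2}\ge K_\theta(t;x)$.

The expansion in the next lemma goes back to Wright [16]. We include a proof because we need uniformity and derivatives in $p$.

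**Lemma A.1.** *Uniformly in $p\in\mathcal P$, we have $\Phi_p(\nu)\asymp\nu^{1+\alpha}$ for $\nu\le1$, $\Phi_p(\nu)\asymp\nu^{1/2}$ for $\nu\ge1$, and*
$$
\Phi_p(\nu)=(\nu/2\pi)^{1/2}\{1+a_0(p)/\nu+o(1/\nu)\},\qquad \nu\to\infty, \tag{A.3}
$$
*with $a_0$ continuous. Moreover, for $t,x>0$,*
$$
|\nabla K_\theta(t;x)|\le C(1+|\log t|+1/\nu)K_\theta^*(t;x). \tag{A.4}
$$

*Proof.* For $\nu\le1$, the series shows that $\Phi_p(\nu)=\nu^{1+\alpha}W(p,\nu,\nu^{1+\alpha})$, with $W$ smooth and positive on $\mathcal P\times[0,1]^2$. This gives the first estimate and, in this range,
$$
|\nu\,\partial_\nu\log\Phi_p|\le C,\qquad |\partial_p\log\Phi_p|\le C(1+1/\nu). \tag{A.5}
$$

For $\nu\ge1$, apply Hankel's formula for $1/\Gamma(j\alpha)$ on the contour $\mathcal C$ formed by the unit circle and the two sides of $(-\infty,-1]$. Since $|w^{-\alpha}|\le1$ on $\mathcal C$, we may sum under the integral:
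$$
\Phi_p(\nu)=\frac{\mu}{2\pi i}\int_{\mathcal C}e^{\mu\psi(w)}\,\mathrm dw,\qquad \psi(w)=w-1+\frac{w^{-\alpha}-1}{\alpha}.
$$
On $\mathcal C$ we have $\operatorname{Re}\psi(w)\le\operatorname{Re}w-1$. Also $\psi(1)=\psi'(1)=0$, $\psi''(1)=1/(p-1)$, and $\psi$ is jointly analytic in $(w,\alpha)$ near $w=1$. Laplace's method therefore gives (A.3) uniformly in $p$. Positivity and continuity then give $\Phi_p\asymp\nu^{1/2}$.

Furthermore, $|\psi|+|\partial_\alpha\psi|\le C|w-1|^2$ on $\mathcal C$. Differentiating under the integral yields
$$
|\nu\,\partial_\nu\Phi_p|+|\partial_p\Phi_p|\le C\mu\int_{\mathcal C}(1+\mu|w-1|^2)e^{\mu(\operatorname{Re}w-1)}\,|\mathrm dw|\le C\nu^{1/2}.
$$
Thus (A.5) holds for all $\nu$.

Finally, $|\nabla\log\nu|\le1+|\log t|$ and $|\partial_pD_p(y)|\le|\log y|D_p(y)$. By (A.1) and (A.5),
$$
|\nabla\log K_\theta(t;x)|\le C(1+|\log t|+1/\nu)\{1+\nu D_p(x/t)\}^2,
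$$
which implies (A.4). ∎

**Lemma A.2.** *For $t\ge b$,*
$$
\|K^*_\theta(t;\cdot)\|_1\le C,\qquad \|K^*_\theta(t;\cdot)\|_\infty+\|K^*_\theta(t;\cdot)\|^2\le Ch^{-1/2}t^{-p/2}. \tag{A.6}
$$
*For $0<t<b$,*
$$
\|K^*_\theta(t;\cdot)\|_\infty\le Cb^{-1}(t/b)^{\alpha-1},\qquad \|K^*_\theta(t;\cdot)\|^2\le Cb^{-1}(t/b)^{2\alpha-2}. \tag{A.7}
$$
*As $\nu\to\infty$, uniformly in $p\in\mathcal P$,*
$$
h^{1/2}t^{p/2}\|K_\theta(t;\cdot)\|^2\to1/(2\sqrt\pi). \tag{A.8}
$$

*Proof.* By (A.1), $\int_0^\infty e^{-\nu D_p(y)/2}\,\mathrm dy\le C\nu^{-1/q}$ for $\nu\le1$, and
$$
\int_0^\infty y^me^{-\nu D_p(y)/2}\,\mathrm dy\le C\nu^{-1/2},\qquad \nu\ge1,\quad 0\le m\le2. \tag{A.9}
$$
The supremum of $K^*_\theta(t;\cdot)$ is $\Phi_p(\nu)/t$, its integral is $\Phi_p(\nu)\int e^{-\nu D_p/2}$, and its squared $L^2$ norm is at most their product. Lemma A.1 and the identity $q(1+\alpha)=\alpha$ give (A.6) and (A.7). The left side of (A.8) equals $\nu^{-1/2}\Phi_p(\nu)^2\int e^{-2\nu D_p}$, and this integral is asymptotic to $(\pi/\nu)^{1/2}$. ∎

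**Lemma A.3.** *Fix $x>0$ and a compact neighborhood $I\subset(0,\infty)$ of $x$. For $h\le1$,*
$$
K_\theta(t;x)+|\nabla K_\theta(t;x)|\le Ch^{-1/2}e^{-c(t-x)^2/h},\qquad t\in I, \tag{A.10}
$$
$$
K_\theta(t;x)\le Ce^{-c/h}\{1+t^{\alpha-1}\mathbf 1(0<t<1)\},\qquad t\in[0,\infty)\setminus I, \tag{A.11}
$$
$$
K_\theta(t;x)\ge ce^{-C/h}t^{\alpha-1},\qquad 0<t\le1. \tag{A.12}
$$

*Proof.* We have $\nu D_p(x/t)=h^{-1}\int_t^x(s-t)s^{-p}\,\mathrm ds$. This is at least $c(t-x)^2/h$ on $I$. By monotonicity on each side of $x$, it is at least $c/h$ outside $I$. Lemma A.1 now gives (A.10).

By Lemma A.2, $\Phi_p(\nu)/t$ is at most $C/b$ for $t\ge b$, and at most $Cb^{-\alpha}t^{\alpha-1}$ for $t<b$. The exponential absorbs the powers of $b$, which proves (A.11); the case $t=0$ is immediate. The term $j=1$ of (2.1) gives (A.12). ∎

**Proposition A.4 (Integrated bias).** *Fix $p$. Suppose that $g\in C^2(0,\infty)$ and $R_p<\infty$, and that either $g$ is bounded or $J_2<\infty$. Then, as $h\to0$,*
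$$
B(\theta)=\big[\tfrac14R_ph^2+\gamma_p\{p_0-g(b)\}^2b\big]\{1+o(1)\}.
$$
*The second term is $o(h^2)$ if $p>3/2$, and $g(0+)$ exists and is finite if $p<3/2$.*

*Proof.* (i) *Behavior at zero.* Let $\omega(\eta)^2=\int_0^\eta s^{2p}g''(s)^2\,\mathrm ds$, which tends to zero with $\eta$. For $t<\eta$, Cauchy–Schwarz gives $|g'(t)|\le|g'(\eta)|+C\omega(\eta)t^{1/2-p}$. Hence
$$
g'(t)=o(t^{1/2-p}),\qquad t\downarrow0. \tag{A.13}
$$
If $p<3/2$, then $g'$ is integrable at zero. If $p>3/2$, then $g(t)=o(t^{3/2-p})$ and $b=o(h^2)$. Since $b^{2-p}=h$, the last two assertions follow.

(ii) *Decomposition.* Let $\widetilde g$ equal $g$ on $[b,\infty)$, and equal the tangent line of $g$ at $b$ on $[0,b]$. Put $r=g-\widetilde g$ and $Tr(x)=\int_0^bK_\theta(t;x)r(t)\,\mathrm dt$. Then
$$
g_\theta(x)-g(x)=\{p_0-\widetilde g(0)\}e^{-\lambda_x}+\{\mathsf E\widetilde g(Z_x)-\widetilde g(x)\}+Tr(x)-r(x). \tag{A.14}
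$$
Replacing $\widetilde g(0)$ by $g(b)$ changes the first term by $O(b^{3/2}|g'(b)|)=o(h)$ in norm.

(iii) *The last two terms.* For $t<b$ we have $|r(t)|\le\int_t^bs|g''(s)|\,\mathrm ds$. Hardy's inequality gives
$$
\|r\|\le2\Big\{\int_0^bs^4g''(s)^2\,\mathrm ds\Big\}^{1/2}\le2h\,\omega(b)=o(h).
$$
By Minkowski's inequality and (A.7),
$$
\|Tr\|\le Cb^{1/2-\alpha}\int_0^bt^{\alpha-1}|r(t)|\,\mathrm dt.
$$
If $\alpha>1/2$, Cauchy–Schwarz bounds this by $C\|r\|=o(h)$. If $\alpha\le1/2$, then $p\ge5/3$, and we use $|r|\le|\widetilde g|+g$. By (i), $\sup_{[0,b]}|\widetilde g|=o(b^{3/2-p})$, so $\widetilde g$ contributes $o(h)$. The contribution of $g$ is $O(b^{1/2})$ if $g$ is bounded, and at most $Cb^{3/2-2\alpha}J_2=O(b^{1/2})$ if $J_2<\infty$. As $b^{1/2}=o(h)$ here, $\|Tr\|=o(h)$ in every case.

(iv) *The second term.* Let $G(x,s)=\mathsf E(Z_x-s)_+$ for $s\ge x$, and $G(x,s)=\mathsf E(s-Z_x)_+$ for $s<x$. Then
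$$
\int_0^\infty G(x,s)\,\mathrm ds=\frac{hx^p}{2},\qquad \int_0^\infty(s-x)^2G(x,s)\,\mathrm ds=\frac{\mathsf E(Z_x-x)^4}{12}. \tag{A.15}
$$
The likelihood ratio of $Z_x$ to $Z_s$ at $z\ge0$ is $\exp\{\lambda_s-\lambda_x-z(\beta_x^{-1}-\beta_s^{-1})\}$. It decreases in $z$ if $x<s$ and increases if $x>s$. On the range of $z$ that contributes to $G(x,s)$, it is therefore at most its value at $z=s$. Since $\mathsf E|Z_s-s|\le(hs^p)^{1/2}$, (A.2) gives
$$
G(x,s)\le(hs^p)^{1/2}\exp\{-s^qD_p(x/s)/h\}. \tag{A.16}
$$
By (A.9), it follows that $\int_0^\infty x^pG(x,s)\,\mathrm dx\le Chs^{2p}$ for $s\ge b$.

Define $U_h\varphi(x)=h^{-1}\int_b^\infty G(x,s)s^{-p}\varphi(s)\,\mathrm ds$. By Cauchy–Schwarz and (A.15),
$$
\|U_h\varphi\|^2\le\frac1{2h}\int_b^\infty s^{-2p}\varphi(s)^2\int_0^\infty x^pG(x,s)\,\mathrm dx\,\mathrm ds\le C\|\varphi\|^2 .
$$
Let $\varphi$ be continuous with compact support in $(0,\infty)$. Then (A.15) and (2.2) give $U_h\varphi(x)\to\varphi(x)/2$ and $|U_h\varphi(x)|\le Cx^p$. For large $x$ and $h\le1$, (A.16) and (A.1) give $|U_h\varphi(x)|\le Ce^{-cx^q}$. Hence $U_h\varphi\to\varphi/2$ in $L^2$. By the uniform bound, this extends to every $\varphi\in L^2$.

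Take $\varphi(s)=s^pg''(s)$. Taylor's formula with integral remainder shows that the second term of (A.14) is $hU_h\varphi(x)$. Fubini's theorem applies for almost every $x$, because $U_h|\varphi|\in L^2$.

(v) *Conclusion.* We have shown that
$$
g_\theta-g=\{p_0-g(b)\}K_\theta(0;\cdot)+\tfrac12h\varphi+o(h)\quad\text{in }L^2.
$$
The unit vectors $K_\theta(0;\cdot)/(\gamma_pb)^{1/2}$ concentrate at the origin and so tend weakly to zero. The two leading terms are therefore asymptotically orthogonal. Finally, $\|\varphi\|^2=R_p>0$, because a nonzero integrable function on $(0,\infty)$ is not affine. ∎

The next bound is a saturation property, in the sense of approximation theory. It replaces the Fourier lower bound on the bias that is available for convolution kernels [15].

**Proposition A.5.** *Under Assumption 4, for every fixed $L>0$, we have $B(\theta)\ge ch^2$ on $\mathcal P\times(0,L]$.*

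*Proof.* Otherwise there are $\theta_m\to\theta=(p,h)\in\mathcal P\times[0,L]$ with $B(\theta_m)/h_m^2\to0$.

Suppose that $h>0$. Scheffé's lemma gives $g_{\theta_m}\to g_\theta$ pointwise, so $g_\theta=g$ almost everywhere. Define $u=g_\theta$ on $(0,\infty)$ and $u(0)=p_0$. Then $u$ is nonnegative and continuous on $[0,\infty)$, and $u(x)=\mathsf Eu(Z_x)$. For $\eta>0$, the function $u(x)+\eta x$ has the same mean-value property and attains its minimum. Every $Z_x$ has an atom at zero, so the minimum is also attained at zero. Letting $\eta\downarrow0$ gives $g\ge p_0$ almost everywhere, which contradicts integrability.

Suppose that $h=0$. Let $\varphi\in C_c^\infty(0,\infty)$, and let $I\subset(0,\infty)$ be a compact interval whose interior contains its support. By (2.2) and Markov's inequality, the values $X\notin I$ contribute $O(h_m^2)$ to $\langle\varphi,g_{\theta_m}\rangle$. By (A.2), (A.3) and Laplace's method, uniformly for $t\in I$,
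$$
\int_0^\infty\varphi(x)K_{\theta_m}(t;x)\,\mathrm dx=\Phi_{p_m}(\nu)\int_0^\infty\varphi(ty)e^{-\nu D_{p_m}(y)}\,\mathrm dy=\varphi(t)+h_mt^{-q}\mathcal L\varphi(t)+o(h_m).
$$
Here $\mathcal L\varphi=\frac12t^2\varphi''+a_1t\varphi'+a_2\varphi$, with $a_1,a_2$ depending only on $p$. Since $\langle\varphi,g_{\theta_m}-g\rangle=o(h_m)$, we obtain $\int g(t)t^{-q}\mathcal L\varphi(t)\,\mathrm dt=0$.

Now take $\varphi(t)=t^q\chi(\log t)$ with $\chi\in C_c^\infty(\mathbb R)$. This shows that the integrable function $s\mapsto e^sg(e^s)$ solves a second-order constant-coefficient equation in the sense of distributions. Its Fourier transform is continuous and vanishes off the zeros of a nonzero polynomial. Hence $g=0$ almost everywhere, a contradiction. ∎

We also use two published inequalities, valid for $u\ge1$. By Bernstein's inequality, a sum of independent centered variables, each bounded by $A$ and with total variance $\sigma^2$, is at most $Cu(\sigma+A)$ in absolute value with probability at least $1-2e^{-u}$.

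The second is due to Giné, Latała and Zinn [6]. Let $H$ be bounded and symmetric, with $\mathsf EH(t,X)=0$ for all $t$. With probability at least $1-6e^{-u}$,
$$
\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le Cu^2\Big[n\{\mathsf EH(X_1,X_2)^2\}^{1/2}+\sup_t\{n\,\mathsf EH(t,X)^2\}^{1/2}+\|H\|_\infty\Big], \tag{A.17}
$$
where $C$ is absolute. This is [10, Proposition 2.2], after bounding its operator-norm term by Cauchy–Schwarz.

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 3.1

Choose a compact neighborhood $I\subset(0,\infty)$ of $x$ on which $g$ is bounded. Put $\ell_\theta(t)=K_\theta(t;x)\mathbf 1(t\in I)$, and write
$$
\widehat g_\theta(x)=\frac1n\sum_{i=1}^n\ell_\theta(X_i)+\widehat r_\theta .
$$
For each $\varepsilon>0$, the function $g\mathbf 1_I$ differs from the quadratic Taylor polynomial of $g$ at $x$ by at most $\varepsilon(t-x)^2+C_\varepsilon(t-x)^4$ on $[0,\infty)$. Since $\mathsf E\ell_\theta(X)=\mathsf E(g\mathbf 1_I)(Z_x)$, (2.2) gives, uniformly in $p\in\mathcal P$,
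$$
\mathsf E\ell_\theta(X)=g(x)+\tfrac12hx^pg''(x)+o(h). \tag{B.1}
$$
By (A.2) and (A.3), $h^{1/2}K_\theta(x+h^{1/2}z;x)\to(2\pi x^p)^{-1/2}e^{-z^2/(2x^p)}$. With (A.10) and dominated convergence, this yields
$$
h^{1/2}\,\mathsf{Var}\,\ell_\theta(X)\to\sigma_p^2(x),\qquad \mathsf E\{\ell_\theta(X)+|\nabla\ell_\theta(X)|\}^m\le Ch^{-(m-1)/2}\quad(m=2,4). \tag{B.2}
$$
If $g(x)>0$, the fourth-moment Lyapunov ratio is $O(1/(nh^{1/2}))$. Thus, when $nh^{1/2}\to\infty$,
$$
n^{-1/2}h^{1/4}\sum_{i=1}^n\{\ell_\theta(X_i)-\mathsf E\ell_\theta(X)\}\xrightarrow{d}\mathcal N(0,\sigma_p^2(x)). \tag{B.3}
$$
If $g(x)=0$, (B.3) follows from Chebyshev's inequality.

By (A.11), $\mathsf E\widehat r_\theta\le C(1+J_1)e^{-c/h}$ and $n\,\mathsf{Var}\,\widehat r_\theta\le C(1+J_2)e^{-c/h}$. This proves the expansions and the limit law. Conversely, for every $\theta$ and $x$, the first term of (2.1) is at least a positive multiple of $t^{\alpha-1}$ on $(0,1]$. So $J_m=\infty$ implies $\mathsf E\,\widehat g_\theta(x)^m=\infty$. ∎

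### B.2. Proof of Theorem 3.2

Take $\mathcal P$ to be a neighborhood of $p$.

(a) Following an idea of Krieger and Pickands [9], we treat the estimator as a process in its tuning parameters. Put
$$
\xi_n(\theta)=n^{-1/2}h_n^{1/4}\sum_{i=1}^n\{\ell_\theta(X_i)-\mathsf E\ell_\theta(X)\}.
$$
In the coordinates $(p,\log h)$, let $Q_n$ be a square of small fixed side centered at $(p,\log h_n)$. By (B.2),
$$
\sup_{Q_n}\mathsf E|\nabla\xi_n|^4\le C\{1+(nh_n^{1/2})^{-1}\}\le C.
$$
Morrey's inequality bounds the $1/2$-Hölder seminorm of $\xi_n$ on $Q_n$ by $C\|\nabla\xi_n\|_{L^4(Q_n)}=O_{\mathsf P}(1)$. Hence $\xi_n(\widehat\theta)-\xi_n(p,h_n)\to0$ in probability.

By (B.1) and (B.3), it remains to show that $n^{1/2}\widehat r_{\widehat\theta}\to0$ in probability. Let $c$ be the constant in (A.11), and work on the event $\{\widehat p\in\mathcal P,\ \widehat h\le2h_n\}$. If $\widehat p\le3/2$, then $\alpha\ge1$ and $\widehat r_{\widehat\theta}\le Ce^{-c/(2h_n)}$. Under Assumption 3, the probability of an observation in $(0,e^{-c/(4h_n)}]$ is at most
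$$
nF(e^{-c/(4h_n)})=o(nh_n^{5/2})=o(1).
$$
If there is no such observation, (A.11) and $t^{\alpha-1}\le1/t$ on $(0,1)$ give $\widehat r_{\widehat\theta}\le Ce^{-c/(4h_n)}$. Both bounds suffice, because $h_n=O(n^{-2/5})$.

(b) Suppose that $\widehat g_{\widehat\theta}(x)=O_{\mathsf P}(1)$. For some $\eta>0$, with probability tending to one, the value of $\alpha$ at $\widehat p$ is at most $1-\eta$, and $cn^{-2/5}\le\widehat h\le1$. Let $u_n=\exp(-An^{2/5})$. By (A.12), a single observation in $(0,u_n]$ then forces
$$
\widehat g_{\widehat\theta}(x)\ge cn^{-1}\exp\{(\eta A-C)n^{2/5}\},
$$
which diverges if the constant $A$ is large. The probability of such an observation must therefore tend to zero, that is, $nF(u_n)\to0$. For $u_{n+1}<u\le u_n$,
$$
F(u)|\log u|^{5/2}\le A^{5/2}(n+1)F(u_n)\to0 .
$$
So Assumption 3 holds. ∎

### B.3. Proofs of Theorem 3.3 and Corollary 3.4

If $J_2=\infty$, the end of Section B.1 shows that $\mathsf E\,\widehat g_\theta(x)^2=\infty$ for every $x$. Assume now that $J_2<\infty$. Proposition A.4 gives the integrated squared bias, and
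$$
n\int_0^\infty\mathsf{Var}\,\widehat g_\theta(x)\,\mathrm dx=p_0\gamma_pb+\int_0^\infty\|K_\theta(t;\cdot)\|^2g(t)\,\mathrm dt-\|g_\theta\|^2 .
$$

We first check that $\|g_\theta\|=O(1)$. Near zero, (A.13) gives $g(t)=O(t^{3/2-p}+|\log t|)$, which is square integrable and implies $B(\theta)\to0$. On $[1,\infty)$, $g''$ is integrable by Cauchy–Schwarz. So $g$ is Lipschitz and integrable there, and hence bounded. Thus $g\in L^2$ and $\|g_\theta\|\le\|g\|+B(\theta)^{1/2}=O(1)$.

By (A.6), (A.8) and dominated convergence,
$$
\Psi(\theta):=h^{1/2}\int_b^\infty\|K_\theta(t;\cdot)\|^2g(t)\,\mathrm dt\to\frac{S_p}{2\sqrt\pi}. \tag{B.4}
$$
For $t<b\le1$, (A.7) gives
$$
h^{1/2}\|K_\theta(t;\cdot)\|^2\le Cb^{-p/2}(t/b)^{2\alpha-2}\le C(t^{-p/2}+t^{2\alpha-2}),
$$
because the middle expression is monotone in $b\in[t,1]$. The right side is integrable against $g$, so its integral over $(0,b)$ tends to zero. This proves (3.2). The corollary follows by minimizing (3.2) in $h$, using $\gamma_{3/2}=1/8$. ∎

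### B.4. Proof of Theorem 3.5

The decomposition in Step 2 is classical [15], and its treatment by concentration follows [10]. The truncation estimates of Step 1 make that method applicable here.

Fix $L\ge1$, and put
$$
\mathcal M_n=\mathcal P\times[n^{-17},L],\qquad \rho=h^2+\frac1{nh^{1/2}},\qquad M_n(\theta)=B(\theta)+\frac{S_p}{2\sqrt\pi\,nh^{1/2}},\qquad \tau=\frac1{n\log n}.
$$
Since $g$ is bounded, $S_p\asymp1$ on $\mathcal P$. Proposition A.5 gives
$$
M_n(\theta)\ge c\rho\ge cn^{-4/5}\quad\text{on }\mathcal M_n. \tag{B.5}
$$
The event $\Omega_n$ that no observation lies in $(0,\tau)$ has probability tending to one. In Steps 1–3, $\theta\in\mathcal M_n$, constants may depend on $L$, and $\epsilon_n$ denotes a quantity $Cn^{-\delta}$, where $C,\delta>0$ may change from line to line.

*Step 1: truncation.* Let $a=\min(\alpha,1/2)$. The key inequality is
$$
b^{1-2a}\tau^{2a}\le Cn^{-2a/5}\rho\le\epsilon_n\rho. \tag{B.6}
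$$
Indeed, $\tau\le n^{-1/5}\rho$, which settles the case $a=1/2$. If $a<1/2$, then $q<1/3$, so we also have $b\le Ch^2\le C\rho$.

Define
$$
\bar K_t=K_\theta(t;\cdot)\mathbf 1\{t\notin(0,\tau)\},\qquad \bar g=\mathsf E\bar K_X,\qquad Y_t=\bar K_t-\bar g .
$$
Note that $0\le\bar g\le1+\|g\|_\infty$. We claim that, uniformly on $\mathcal M_n$,
$$
\sup_t\{\|\bar K_t\|_\infty+\|\bar K_t\|^2\}\le\epsilon_nn^2\rho, \tag{B.7}
$$
$$
\mathsf E\langle\varphi,\bar K_X\rangle^2\le\epsilon_nn\rho\|\varphi\|^2\qquad(\varphi\in L^2), \tag{B.8}
$$
$$
\|g_\theta-\bar g\|^2\le\epsilon_n\rho, \tag{B.9}
$$
$$
\frac1n\mathsf E\|Y_X\|^2=\frac{S_p}{2\sqrt\pi\,nh^{1/2}}+o(\rho). \tag{B.10}
$$
We use (A.7) with $a$ in place of $\alpha$, which only weakens it. The value $t=0$ contributes $O(1)$ to the norms involved.

For (B.7), the range $t\ge\max(b,\tau)$ gives $Ch^{-1/2}\tau^{-p/2}\le Cn\rho\,\tau^{-p_2/2}$, which suffices as $p_2<2$. The range $\tau\le t<b$ gives $C\tau^{-2}b^{1-2a}\tau^{2a}$, and (B.6) applies.

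For (B.8), the range $\tau\le t<b$ is controlled by
$$
\int_{\tau\le t<b}\|\bar K_t\|^2g(t)\,\mathrm dt\le Cb^{1-2a}\tau^{2a-1}\log n\le\epsilon_nn\rho. \tag{B.11}
$$
For $t\ge b$, Cauchy–Schwarz and (A.6) give $\langle\varphi,\bar K_t\rangle^2\le C\int\varphi(x)^2K_\theta(t;x)\,\mathrm dx$. Since $\int K_\theta(t;x)\,\mathrm dt\le1$, this range contributes at most $C\|\varphi\|^2$. This suffices because $n\rho\ge n^{1/5}$.

For (B.9), write $g_\theta-\bar g=\int_0^\tau K_\theta(t;\cdot)g(t)\,\mathrm dt$. By Minkowski's inequality, the part $t<b$ has norm at most $Cb^{1/2-a}\tau^a$, and (B.6) applies. By Cauchy–Schwarz, the part $b\le t<\tau$ has squared norm at most $C\int_{b\le t<\tau}\|K_\theta(t;\cdot)\|_1\,\mathrm dt\le C\tau$.

For (B.10), note that (B.8) implies $\|\bar g\|^2\le\epsilon_nn\rho$. With (B.11), the left side of (B.10) equals $\Psi(\theta)/(nh^{1/2})+O(\epsilon_n\rho)$. The function $\Psi$ is bounded. The convergence (B.4) is uniform in $p$, with dominating function $C(1+t^{-p_2/2})g(t)$. This proves (B.10) for $h\le n^{-1/5}$. For larger $h$, it holds because $1/(nh^{1/2})\le n^{-1/2}\rho$.

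*Step 2: a fixed parameter.* Put $v=\bar g-g$. By (B.5) and (B.9),
$$
\|v\|^2=B(\theta)+o(M_n),\qquad \|v\|^2+\rho\asymp M_n. \tag{B.12}
$$
Let $H_1(s,t)=\langle Y_s,Y_t\rangle$, and let $H_2$ be the symmetrization of
$$
\widetilde H(s,t)=Y_t(s)\mathbf 1(s>0)-\langle Y_t,g\rangle .
$$
Both kernels have mean zero in each argument. On $\Omega_n$, direct expansion gives
$$
\mathrm{ISE}=\|v\|^2+n^{-1}\mathsf E\|Y_X\|^2+V_1,\qquad \mathrm{LSCV}-\zeta_n-\mathrm{ISE}=-2V_2,
$$
where
$$
V_1=\frac2n\sum_i\langle v,Y_{X_i}\rangle+\frac1{n^2}\sum_i\{\|Y_{X_i}\|^2-\mathsf E\|Y_X\|^2\}+\frac1{n^2}\sum_{i\ne j}H_1(X_i,X_j),
$$
$$
V_2=\frac1n\sum_i\{v(X_i)\mathbf 1(X_i>0)-\langle v,g\rangle\}+\frac1{n(n-1)}\sum_{i\ne j}H_2(X_i,X_j).
$$
Consider the three single sums, in order. By (B.7), (B.8), (B.10) and the boundedness of $v$ and $g$, the quantity $\sigma+A$ in Bernstein's inequality is at most
$$
\epsilon_n\rho^{1/2}\|v\|,\qquad \epsilon_n\rho,\qquad C(n^{-1/2}\|v\|+n^{-1}).
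$$
Each is at most $\epsilon_nM_n$.

For the double sums, recall that $\sup_t\|Y_t\|^2\le\epsilon_nn^2\rho$ and $\mathsf E\|Y_X\|^2\le Cn\rho$. Both $H_1$ and $\widetilde H$ are bounded by $\epsilon_nn^2\rho$. Moreover,
$$
\mathsf EH_1(t,X)^2\le\epsilon_nn\rho\|Y_t\|^2,\qquad \mathsf E\widetilde H(X,t)^2\le C\|Y_t\|^2,
$$
$$
\mathsf E\widetilde H(s,X)^2\le4\sup_x\mathsf E\bar K_X(x)^2\le4\|\bar g\|_\infty\sup_t\|\bar K_t\|_\infty\le\epsilon_nn^2\rho .
$$
Using $n\rho\ge n^{1/5}$, the bracket in (A.17) is at most $\epsilon_nn^2\rho$ for both $H_1$ and $H_2$. Taking $u=\log^2n$, we obtain for each $\theta\in\mathcal M_n$
$$
\mathsf P\{|V_1|+|V_2|>\epsilon_n(\|v\|^2+\rho)\}\le Ce^{-\log^2n}. \tag{B.13}
$$

*Step 3: uniformity.* By (A.4), (A.6) and (A.7), the $L^2$ and supremum norms of $\bar K_t$ and $\nabla\bar K_t$ are at most $n^C$, uniformly in $t\ge\tau$ and $\theta\in\mathcal M_n$. Here $1/\nu\le L/\tau$, and the decay in (A.6) absorbs $\log t$ for large $t$. The same bounds hold at $t=0$, since $|\nabla e^{-\lambda_x}|\le C(1+|\log h|)e^{-\lambda_x/2}$.

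Thus $V_1$, $V_2$ and $\|v\|^2+\rho$ are $n^C$-Lipschitz in $(p,\log h)$, for every sample. Apply (B.13) on a net of mesh $n^{-C-1}$, which has polynomially many points. With (B.5), (B.10) and (B.12), this gives
$$
\sup_{\mathcal M_n}\Big|\frac{\mathrm{ISE}}{M_n}-1\Big|\xrightarrow{\mathsf P}0,\qquad \sup_{\mathcal M_n}\frac{|\mathrm{LSCV}-\zeta_n-\mathrm{ISE}|}{M_n}\xrightarrow{\mathsf P}0. \tag{B.14}
$$

*Step 4: $h<n^{-17}$.* Here $b<\tau$. With probability tending to one, $\Omega_n$ holds, the positive observations are at least $n^{-3}$ apart, and at least $cn$ of them lie in a fixed compact subset of $(0,\infty)$. On this event, nonnegativity of the kernel and (A.8) give
$$
\|\widehat g_\theta\|^2\ge n^{-2}\sum_i\|K_\theta(X_i;\cdot)\|^2\ge cn^{-1}h^{-1/2}\ge cn^7 .
$$
We claim that $K_\theta(X_j;X_i)\le Cn^{-2}h^{-1/2}$ whenever $i\ne j$ and $X_i>0$. This is clear if $X_j=0$, and follows from (A.6) if $X_j>n^4$. If $\tau\le X_j\le n^4$, then $X_j^q/h\ge n^{15}$ and $D_p(X_i/X_j)\ge n^{-14}/8$. So the kernel is at most $Ch^{-1/2}\tau^{-1}e^{-n/8}$, which proves the claim.

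Since $|\zeta_n|\le C$, both $\mathrm{LSCV}-\zeta_n$ and $\mathrm{ISE}$ equal $\|\widehat g_\theta\|^2\{1+o(1)\}$, uniformly in this range.

*Step 5: $h>L$.* In this step the constants do not depend on $L$. We have $b\ge L\ge1$. With $a_*=\min_{\mathcal P}a>0$, Lemma A.2 gives $\|K_\theta(t;\cdot)\|_\infty\le C(1+t^{a_*-1})$ for $t>0$, and this bound is integrable against $g$. By the law of large numbers, with probability tending to one and for all such $\theta$,
$$
\|\widehat g_\theta\|_\infty\le C,\qquad \|\widehat g_\theta\|^2\ge(p_0/2)^2\gamma_pb\ge cL .
$$
Hence $|\mathrm{LSCV}-\zeta_n-\mathrm{ISE}|\le C$ and $\mathrm{ISE}\ge cL-C$.

Since $L$ is arbitrary, Steps 3–5 prove (3.3). They also show that $\mathrm{ISE}\ge cn^{-4/5}$ on all of $\mathcal P\times(0,\infty)$, with probability tending to one. If the supremum in (3.3) is at most $\eta$, then
$$
(1-\eta)\,\mathrm{ISE}(\widehat\theta)\le(1+\eta)\inf_{\Theta_n}\mathrm{ISE}+1/n,
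$$
and (3.4) follows. ∎

### B.5. Proof of Theorem 3.6

Fix $L$ so large that, by Steps 4 and 5 above, $\mathrm{ISE}\ge1$ outside $\mathcal M_n$ with probability tending to one. If $m_n=\inf_{\Theta_n\cap\mathcal M_n}M_n$ tends to zero, then (3.4) and (B.14) give
$$
\mathsf P(\widehat\theta\in\mathcal M_n)\to1,\qquad M_n(\widehat\theta)/m_n\xrightarrow{\mathsf P}1,\qquad \mathrm{ISE}(\widehat\theta)/m_n\xrightarrow{\mathsf P}1. \tag{B.15}
$$

(a) On $\mathcal P^\star$, the functions $R_p$ and $S_p$ are positive and continuous. By Hölder's inequality, $\log R_p$ is convex and $\log S_p$ is strictly convex. So $p^\star$ exists and is unique. Put
$$
A(p,\kappa)=\frac{R_p}{4}\kappa^2+\frac{S_p}{2\sqrt{\pi\kappa}} .
$$
Its unique minimizer on $\mathcal P^\star\times(0,\infty)$ is $(p^\star,\kappa^\star)$, with $\kappa^\star=(\lambda^\star)^{2/5}$. Its minimum is $A^\star=\frac54\{R_{p^\star}S_{p^\star}^4/(16\pi^2)\}^{1/5}$.

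Let $p\in\mathcal P^\star$, with $p>3/2$ if $\Delta\ne0$, and let $h_n\sim\kappa n^{-2/5}$. Proposition A.4 gives $n^{4/5}M_n(p,h_n)\to A(p,\kappa)$. By asymptotic density and continuity,
$$
\limsup_n n^{4/5}m_n\le A^\star. \tag{B.16}
$$
In particular, (B.15) holds.

Now let $\theta_n=(p_n,h_n)\in\mathcal M_n$ be any deterministic sequence, or subsequence, with $\limsup n^{4/5}M_n(\theta_n)\le A^\star$. By (B.5), $n^{2/5}h_n$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence along which $(p_n,n^{2/5}h_n)\to(p,\kappa)$, and let $b_n=h_n^{1/(2-p_n)}$. For each $x>0$, (B.1), (A.11) and the boundedness of $g$ give
$$
h_n^{-1}\{g_{\theta_n}(x)-g(x)\}\to\tfrac12x^pg''(x).
$$
For $x=b_nz$ with $z>0$ fixed, we have $\lambda_x\to z^q/q$, and $Z_x\to0$ in probability. Hence
$$
g_{\theta_n}(b_nz)-g(b_nz)\to p_0e^{-z^q/q}+g(0+)(1-e^{-z^q/q})-g(0+)=\Delta e^{-z^q/q}.
$$
Apply Fatou's lemma separately on $(b_n,\infty)$ and, after rescaling, on $(0,b_n)$. This yields
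$$
n^{4/5}M_n(\theta_n)\ge A_n+c\Delta^2\,b_n/h_n^2\quad\text{for large }n,\qquad \liminf_nA_n\ge A(p,\kappa), \tag{B.17}
$$
where $A(p,\kappa)$ is allowed to be infinite.

If $\Delta\ne0$, (B.17) forces $b_n=O(h_n^2)$, and so $p\ge3/2$. Thus $p\in\mathcal P^\star$ in both cases. Then (B.17) forces $(p,\kappa)=(p^\star,\kappa^\star)$, $n^{4/5}M_n(\theta_n)\to A^\star$ and $\Delta^2b_n/h_n^2\to0$. Since
$$
\log(b_n/h_n^2)=\frac{2p_n-3}{2-p_n}\log h_n,
$$
the last limit gives $(p_n-3/2)\log n\to+\infty$ when $\Delta\ne0$.

By (B.15) and (B.16), every subsequence has a further subsequence along which $\widehat\theta$ almost surely satisfies the hypothesis imposed on $\theta_n$. All the stated limits in probability follow. Since Assumption 4 implies Assumption 3, Theorem 3.2(a) with $h_n=\kappa^\star n^{-2/5}$ gives (3.1).

(b) By Proposition A.4, as $h\to0$ and uniformly in $n$,
$$
M_n(p,h)=\Big\{\gamma_p\Delta^2h^{1/q}+\frac{S_p}{2\sqrt\pi\,nh^{1/2}}\Big\}\{1+o(1)\}.
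$$
So $m_n\to0$, and (B.15) and (B.5) give $\widehat h\to0$ in probability. At $h=zh_{\mathrm{opt}}$, the leading factor equals $\gamma_p\Delta^2h_{\mathrm{opt}}^{1/q}\{z^{1/q}+(2/q)z^{-1/2}\}$. This function of $z$ has its unique minimum at $z=1$ and diverges at $0$ and $\infty$. Hence (B.15) gives $\widehat h/h_{\mathrm{opt}}\to1$ in probability.

Finally, $2q/(2+q)\in(2/5,2/3)$, so $h_{\mathrm{opt}}$ satisfies Assumption 2 with $\lambda=0$. Theorem 3.2(a) completes the proof. ∎
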